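\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\title{Mixing quantiles and moments can save exponentially many neurons in shallow networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the widths that Warin's quantile, moment and mixed networks need to approximate a given functional of a distribution on $[0,1]$. Let $V(\mu)=(\Wc_2^2(\mu,\lambda)-t_0)_+$, where $\lambda$ is the uniform law and $0<t_0<1/3$. A single ReLU neuron fed with two moments and $O(1/\eps)$ quantiles approximates $V$ uniformly within $\eps$. With quantiles alone, or with moments alone, the least width of a network with one hidden layer is $\exp(\Theta(\eps^{-1/3}))$. The lower bound allows any number of features, arbitrary weights and arbitrary locally bounded activations. For every fixed number of moments, a second functional gives the same gap between the shallow mixed network and the quantile of moments network. A second hidden layer makes the size needed for $V$ polynomial. At any depth, however, a network using only quantiles or only moments needs a first layer of width at least of order $\eps^{-2/3}$ to approximate $V$ uniformly, and this order is attained.
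\end{abstract}

\section{Introduction}
Value functions in mean field games and mean field control depend on a probability distribution. To learn them, one extracts finitely many features from the distribution and passes these to a feedforward network. In \cite{PW}, the features are the masses of bins (the bin network) or the expectations of a learned function (the cylinder network). In \cite{W}, Warin uses quantiles or moments and gives a universal approximation theorem for each choice. He then observes numerically that neither choice is always the better one, and proposes two combinations: the moment and quantile network, which we call the mixed network, and the quantile of moments network. Overall, they give his best univariate results.

Universality cannot express what is gained by such a combination, since each kind of feature is already universal. We measure the gain by the number of neurons. We consider distributions on $[0,1]$, call a network shallow if it has one hidden layer, and take as main example the penalty for leaving a Wasserstein ball centered at the uniform law $\lambda$:
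\begin{equation}\label{eq:V}
V(\mu)=\big(\Wc_2^2(\mu,\lambda)-t_0\big)_+,\qquad 0<t_0<1/3 .
\end{equation}
A mixed network approximates $V$ to any accuracy with one neuron. For a small uniform accuracy $\eps$, we show that:
\begin{itemize}
\item A shallow quantile network and a shallow moment network both need $\exp(c\eps^{-1/3})$ neurons, whatever the number of features, the weights and the locally bounded activations. This also holds for superquantile, bin and cylinder features, and for the mean square loss under a suitable training measure depending on $\eps$ (Theorem \ref{th:lower}).
\item The exponent is sharp, with no logarithmic factor: $\exp(C\eps^{-1/3})$ ReLU neurons suffice with quantiles, and also with moments (Theorem \ref{th:upper}).
\item For a fixed number of moments, the shallow mixed network has the same limitation. It needs $\exp(\Theta(\eps^{-1/3}))$ neurons for a second explicit functional, which the quantile of moments network approximates with one neuron (Theorem \ref{th:mixed}).
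\item If the depth is free, the least width of the first layer of a quantile or moment network for $V$ is of order $\eps^{-2/3}$. With two hidden layers, $O(\eps^{-3/2})$ neurons suffice in total (Theorem \ref{th:deep}).
\end{itemize}

Earlier lower bounds for networks on sets or measures concern the number of pooled features \cite{Wag,ZB2,SNS}, or compare trained and frozen layers under norm constraints as the dimension of the sample space grows \cite{ZB1}. Here that dimension is one, and the exponential bounds restrict neither the norm nor, for the pure networks, the number of features. We know of no earlier exponential separation in width between pure and mixed features.

The closest techniques come from depth separation for radial functions on $\R^n$ \cite{ES,D,SES,BGO}. In particular, \cite{SES} shows that Lipschitz radial functions on the unit ball can be approximated with width $\exp(O(n\log(1/\eps)))$. It also rules out a width polynomial in $n$ and $1/\eps$, under a bound on the weights or on an unbounded domain. Bounds without restriction on the weights are given in \cite{S}, with compact support, and in \cite{Prod}. We borrow from \cite{D,SES} the idea of finding an inner product inside a squared norm. Our Lemma \ref{lem:corr} rests on the same principle as the rank-one test of \cite{Prod}: in a suitable tensor product, a neuron contributes one dimension regardless of its size. What is specific to distributions is that $\Wc_2^2(\cdot,\lambda)$ is radial both in the quantile function and in the distribution function, while it is affine in the two together. The exponent $1/3$ comes from the monotonicity of these functions, and the matching upper bound requires a localized construction.

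Section \ref{sec:setting} defines the networks and prepares the hard distributions. Section \ref{sec:shallow} treats the shallow networks and Section \ref{sec:deep} the deeper ones. We conclude with the questions left open.

\vspace{2mm}
\noindent{\bf Notations.} $\Pc$ is the set of probability measures on $[0,1]$. For $\mu\in\Pc$, $F_\mu$ is its distribution function and $Q_\mu$ its left-continuous quantile function. The norm and inner product of $L^2(0,1)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, the Euclidean norm is $|\cdot|$, and $\iota(x)=x$. We write $\Mc$ for the set of nondecreasing functions from $(0,1)$ to $[0,1]$, up to equality almost everywhere. Both $\mu\mapsto Q_\mu$ and $\mu\mapsto F_\mu$ are bijections from $\Pc$ to $\Mc$. The positive constants $c,C$ may change from line to line.

\section{Learning functionals with one hidden layer}\label{sec:setting}
\subsection{The networks}
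A shallow network of width $N\ge1$ is a functional
\begin{equation}\label{eq:net}
\Nc(\mu)=b+\sum_{j=1}^N g_j(\ell_j(\mu)),
\end{equation}
where the $g_j:\R\to\R$ are locally bounded Borel functions. It is a ReLU network if $g_j(t)=c_jt_+$. The $\ell_j$ are affine functions of the features, which in \cite{W} are:
\begin{itemize}
\item $Q_\mu(\frac{k}{K+1})$, $1\le k\le K$, for the {\bf quantile network};
\item $\E_{X\sim\mu}[X^i]$, $1\le i\le K$, for the {\bf moment network};
\item $K_M$ moments and $K_Q$ quantiles as above, for the {\bf mixed network};
\item the quantiles of $X,\ldots,X^{K_M}$ at the levels $\frac{k}{K_Q+1}$, for the {\bf quantile of moments network}. On $[0,1]$, these are the numbers $Q_\mu(\frac{k}{K_Q+1})^i$.
\end{itemize}
The width counts neurons, not features.

For the lower bounds we enlarge the first two classes. A form $\ell$ is \emph{$Q$-linear} if $\ell(\mu)=b+\int Q_\mu\,d\mathfrak m$ for a finite signed measure $\mathfrak m$ on $(0,1)$. It is \emph{$\mu$-linear} if $\ell(\mu)=\int\varphi\,d\mu$ for a bounded Borel function $\varphi$. A family of forms, or the network built on it, is \emph{pure} if the forms are all $Q$-linear or all $\mu$-linear. The first case includes the superquantiles $(1-q)^{-1}\int_q^1Q_\mu$. The second includes the bin features and the cylinder features, with an arbitrary inner network.

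The uniform error of $\Nc$ for a functional $V$ is $\sup_\Pc|V-\Nc|$. It bounds the error in $L^2(\nu)$ for every training measure $\nu$ on $\Pc$. The square of the latter error is the loss used in \cite{W}.

\subsection{The distance to the uniform law}
Set $D(\mu)=\Wc_2^2(\mu,\lambda)$. Then
\begin{equation}\label{eq:three}
D(\mu)=\|Q_\mu-\iota\|^2=\|F_\mu-\iota\|^2=\E_{X\sim\mu}[X^2]-2\int_0^1pQ_\mu(p)\,dp+\frac13 .
\end{equation}
The first expression is the usual formula in dimension one, and the last is its expansion. Since $x<Q_\mu(p)$ if and only if $F_\mu(x)<p$, the two squared norms are the two iterated integrals of $2(x-p)(\one_{x<Q_\mu(p)}-\one_{x<p})$ over the unit square.

Let $Q^K_\mu$ be equal to $Q_\mu(\frac k{K+1})$ on $[\frac k{K+1},\frac{k+1}{K+1})$ for $1\le k\le K$, and to $0$ on $(0,\frac1{K+1})$. A telescoping sum gives
\begin{equation}\label{eq:step}
0\le Q_\mu^K\le Q_\mu\le1,\qquad \int_0^1\big((Q_\mu)^i-(Q_\mu^K)^i\big)\le\frac1{K+1}\quad\text{for all } i\ge1 .
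\end{equation}
Consequently the single mixed neuron
\begin{equation}\label{eq:one}
\Big(\E_{X\sim\mu}[X^2]-2\int_0^1pQ^K_\mu(p)\,dp+\frac13-t_0\Big)_+
\end{equation}
approximates \eqref{eq:V} with uniform error at most $2/(K+1)$.

\subsection{Generating hard distributions}
Let $\T=\R/2\pi\mathbb Z$, let $\theta,\omega$ be independent and uniform on $\T^n$, and put
\[
S=\sum_{b=1}^n\cos(\theta_b-\omega_b).
\]
Fix orthonormal functions $\psi_1,\psi_2\in C_c^\infty(0,1)$, orthogonal to the affine functions and extended by zero. We perturb distributions by means of
\[
a_{\theta,\omega}(x)=\frac\eta n\sum_{b=1}^n\Big[(\cos\theta_b+\cos\omega_b)\psi_1(nx-b+1)+(\sin\theta_b+\sin\omega_b)\psi_2(nx-b+1)\Big].
\]
The $n$ terms have disjoint supports. We can therefore fix $\eta\in(0,1/2]$, independently of $n$, so that
\begin{equation}\label{eq:a}
|a_{\theta,\omega}'|\le\frac12,\qquad \langle a_{\theta,\omega},1\rangle=\langle a_{\theta,\omega},\iota\rangle=0,\qquad \|a_{\theta,\omega}\|^2=\frac{2\eta^2}{n^3}(n+S).
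\end{equation}

A bounded real Borel function of $(\theta,\omega)$ is called \emph{symmetric} if there is $\alpha\in\T^n$, independent of $\omega$, such that the function is unchanged by each of the $n$ reflections $\theta_b\mapsto2\alpha_b-\theta_b$. For constants $r_b,r_b'$, a bounded Borel function $\beta$ and a locally bounded Borel function $g$, the function
\begin{equation}\label{eq:sym}
g\Big(\sum_{b=1}^n(r_b\cos\theta_b+r'_b\sin\theta_b)+\beta(\omega)\Big)
\end{equation}
is symmetric. This is the only property of a neuron used in the exponential lower bounds.

\begin{Lemma}\label{lem:corr}
Let $J_0(t)=\E[e^{it\cos\theta_1}]$. If $G$ is a sum of $N$ symmetric functions, then for every $t\in\R$,
\[
\big|\E[Ge^{itS}]\big|^2\le N\Big(\frac{1+J_0(t)^2}{2}\Big)^{n}\,\E[G^2].
\]
\end{Lemma}
\begin{proof}
For $\kappa\in\{0,1,\ldots\}^n$, let $H_\kappa\subset L^2(\T^n)$ be the span of the $e^{ik\cdot\theta}$ with $|k_b|=\kappa_b$ for all $b$. The reflections are unitary and preserve each $H_\kappa$. The elements of $H_\kappa$ fixed by all the reflections about $\alpha$ are the multiples of $\prod_b\cos(\kappa_b(\theta_b-\alpha_b))$. Hence there are subspaces $E_\kappa\subset H_\kappa$ of dimension at most $N$, independent of $\omega$, such that $G(\cdot,\omega)\in\bigoplus_\kappa E_\kappa$ for every $\omega$. Let $\Pi$ be the orthogonal projection on this closed sum.

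Put $u(\theta)=\prod_be^{it\cos\theta_b}$ and $u_\omega=u(\cdot-\omega)$. As $u$ is even in each variable, its Fourier coefficient $\hat u(k)$ depends only on $(|k_b|)_b$. For a unit vector $e\in H_\kappa$, Parseval's identity in $\omega$ gives
\[
\E|\langle u_\omega,e\rangle_{L^2(\T^n)}|^2=\sum_k|\hat u(k)|^2|\hat e(k)|^2=|\hat u(\kappa)|^2 .
\]
Summing over orthonormal bases of the $E_\kappa$, we obtain
\[
\E\|\Pi u_\omega\|_{L^2(\T^n)}^2\le N\sum_\kappa|\hat u(\kappa)|^2=N\Big(\frac{1+J_0(t)^2}{2}\Big)^n .
\]
Indeed, the squared moduli of the Fourier coefficients of $e^{it\cos\theta_1}$ are even in the frequency, sum to one, and equal $J_0(t)^2$ at frequency zero. Finally $\E[Ge^{itS}]=\E\langle\Pi u_\omega,G(\cdot,\omega)\rangle_{L^2(\T^n)}$, and we apply the Cauchy--Schwarz inequality.
\end{proof}

We say that a function $h$ has a \emph{kink} at $t_0$ if its left and right derivatives at $t_0$ exist and differ.

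\begin{Lemma}\label{lem:kink}
Let $h:\R\to\R$ be Lipschitz with a kink at $t_0$. There exist $c_0>0$, $n_0$ and probability measures $\pi_n$ on $\T^n\times\T^n$ with the following property. If $n\ge n_0$, $0<|\delta|\le1/n$, and a sum $G$ of $N\ge1$ symmetric functions satisfies
\[
\|G-h(t_0+\delta S)\|_{L^2(\pi_n)}\le c_0|\delta|,
\]
then $N\ge e^{c_0n}$.
\end{Lemma}
\begin{proof}
Take a smooth probability density $\chi$ supported in $[1,2]$, and set
\[
\rho(s)=\int\chi(t)\cos(ts)\,dt,\qquad \Gamma(s)=-\int\chi(t)t^{-2}\cos(ts)\,dt .
\]
These are even Schwartz functions and $\Gamma''=\rho$, so $\int_0^\infty s\rho(s)\,ds=\Gamma(0)\ne0$. Let $\pi_n$ have density $\frac12(1+|\rho(S)|/\E|\rho(S)|)$ with respect to the uniform law.

We use Gnedenko's local limit theorem \cite[Chapter VII]{Pet}: for i.i.d.\ centered variables of finite positive variance, if some partial sum has a bounded density, then the densities of the standardized sums converge uniformly to the Gaussian density. It applies to $S$, because the Bessel function $J_0(t)$ is $O(|t|^{-1/2})$, so that $|J_0|^3$ is integrable. Thus, for large $n$, $S$ has an even density $p_n$, and $\sqrt n\,p_n$ is uniformly bounded and tends pointwise to $\pi^{-1/2}$.

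Let $L$ be the Lipschitz constant of $h$, let $\Delta=h'_+(t_0)-h'_-(t_0)$, and put $h_\delta(s)=(h(t_0+\delta s)-h(t_0))/|\delta|$. Then $|h_\delta(s)|\le L|s|$, and $h_\delta(s)+h_\delta(-s)\to\Delta|s|$ as $\delta\to0$. By dominated convergence, as $n\to\infty$,
\[
\sqrt n\,\E[\rho(S)h_\delta(S)]\to A:=\frac{\Delta\,\Gamma(0)}{\sqrt\pi}\ne0,\qquad \sqrt n\,\E|\rho(S)|\to B:=\frac1{\sqrt\pi}\int|\rho| .
\]
The first limit holds along every sequence $0<|\delta_n|\le1/n$, hence uniformly in this range.

The function $\tilde G=(G-h(t_0))/|\delta|$ is still a sum of $N$ symmetric functions. By the definition of $\pi_n$, the error $e=\tilde G-h_\delta(S)$ satisfies
\[
\E[e^2]\le2c_0^2,\qquad \E|\rho(S)e|\le2c_0\E|\rho(S)| .
\]
Choose $c_0\le\min(1,|A|/(8B))$. For large $n$ we get $|\E[\rho(S)\tilde G]|\ge|A|/(2\sqrt n)$ and $\E[\tilde G^2]^{1/2}\le2+L\sqrt n$. Put $\gamma=\max_{[1,2]}(1+J_0^2)/2<1$. Since $\rho$ is an average of the functions $\cos(t\,\cdot)$, $1\le t\le2$, Lemma \ref{lem:corr} yields
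\[
\frac{A^2}{4n}\le N\gamma^n(2+L\sqrt n)^2 .
\]
The claim follows after decreasing $c_0$ and increasing $n_0$.
\end{proof}

\section{The shallow networks}\label{sec:shallow}
\subsection{The quantile network and the moment network: lower bound}
The next two theorems apply to \eqref{eq:V} with $h(t)=(t-t_0)_+$. They also apply to the distance $(\Wc_2(\mu,\lambda)-\sqrt{t_0})_+$ from $\mu$ to the Wasserstein ball.

\begin{Theorem}\label{th:lower}
Let $h:\R\to\R$ be Lipschitz with a kink at some $t_0\in(0,1/3)$. There exist $c,\eps_0>0$, depending only on $h$, such that for each $\eps\in(0,\eps_0)$ there is a training measure $\nu_\eps$ for which every pure shallow network $\Nc$ with
\[
\int_\Pc|h(D(\mu))-\Nc(\mu)|^2\,\nu_\eps(d\mu)\le\eps^2
\]
has width at least $\exp(c\eps^{-1/3})$. The measure $\nu_\eps$ is carried by laws having a smooth density on $[0,1]$ with values in $[c,1/c]$.
\end{Theorem}
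\begin{proof}
Choose $w\in(0,1)$ with $(1-w)^3/3>t_0$. The function equal to $\iota$ on $[0,w]$ and to $1$ on $(w,1]$ is at squared distance $(1-w)^3/3$ from $\iota$. Approximating it in $L^2$, we find a smooth increasing diffeomorphism $f_*$ of $[0,1]$ with $f_*=\iota$ on $[0,w]$ and $\|f_*-\iota\|^2>t_0$. For large $n$, define $s\in(0,1)$ by $s^2\|f_*-\iota\|^2+2\eta^2w^3n^{-2}=t_0$, and set
\[
f_{\theta,\omega}(x)=x+s(f_*(x)-x)+w\,a_{\theta,\omega}(x/w).
\]
The two perturbations have disjoint supports. By \eqref{eq:a}, $f_{\theta,\omega}$ is a smooth diffeomorphism of $[0,1]$, its derivative lies between two positive constants depending only on $f_*$, and
\[
\|f_{\theta,\omega}-\iota\|^2=t_0+\delta S,\qquad\delta=2\eta^2w^3n^{-3}.
\]

Let $\mu^Q_{\theta,\omega}$ be the law with quantile function $f_{\theta,\omega}$, and $\mu^F_{\theta,\omega}$ the law with distribution function $f_{\theta,\omega}$. Both have densities as in the statement, and by \eqref{eq:three} both satisfy $D=t_0+\delta S$.

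A $Q$-linear form takes the value $b+\int f_{\theta,\omega}\,d\mathfrak m$ at $\mu^Q_{\theta,\omega}$. A $\mu$-linear form takes the value $\int\varphi f'_{\theta,\omega}$ at $\mu^F_{\theta,\omega}$. So, on one of the two families, all the neurons of a pure network have the form \eqref{eq:sym}. Absorbing the output bias in one neuron, we see that the network is a sum of $N$ symmetric functions on this family.

Let $n$ be the largest integer for which $\sqrt2\,\eps\le c_0\delta$. It is of order $\eps^{-1/3}$. Let $\nu_\eps$ be the average of the images of $\pi_n$ under the two parametrizations. The error in $L^2(\pi_n)$ is at most $\sqrt2\,\eps$ on each family, and Lemma \ref{lem:kink} gives $N\ge e^{c_0n}$.
\end{proof}

\begin{Remark}
The separation persists for distributions on $[0,1]^d$. Consider $V(\mu_1)$, where $\mu_1$ is the first marginal. By \eqref{eq:step} and \eqref{eq:one}, one neuron fed with $K$ quantiles of $X_1$ and $K$ quantiles of $X_1^2$ has error at most $3/(K+1)$. Restricting to the laws $\mu_1\otimes\lambda^{\otimes(d-1)}$ shows that a shallow multivariate moment network needs $\exp(c\eps^{-1/3})$ neurons.
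\end{Remark}

\subsection{The quantile network and the moment network: upper bound}
\begin{Theorem}\label{th:upper}
Let $h:\R\to\R$ be Lipschitz. There is $C$, depending only on $h$, such that for all $\eps\in(0,1)$ the functional $h\circ D$ is approximated with uniform error at most $\eps$ by a shallow ReLU quantile network, and also by a shallow ReLU moment network. Each has at most $C\eps^{-3}$ features and width at most $\exp(C\eps^{-1/3})$.
\end{Theorem}

The set $\Mc$ is covered by $e^{O(n)}$ balls of radius $1/n$. On each ball, the squared norm is affine up to a remainder of size $n^{-2}$. Treating this remainder by a polynomial of degree $n$ gains another factor $1/n$ and costs only another factor $e^{O(n)}$. The next proposition carries this out and glues the pieces within one hidden layer. It uses a Johnson--Lindenstrauss projection of a net, as in \cite{CDPW}, and Barron's sampling argument \cite{B}.

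\begin{Proposition}\label{prop:upper}
Let $a\ge1$, let $n\ge1$ be an integer, and let $\Xc$ be a subset of the unit ball of $\R^d$, with $d\le e^{an}$. Assume that for every $t\in(0,1]$, $\Xc$ is covered by at most $e^{a/t}$ balls of radius $t$ centered in $\Xc$. Then for every $1$-Lipschitz $h:\R\to\R$ there is a ReLU network $\Phi$ on $\R^d$, with one hidden layer of width at most $e^{Cn}$, such that
\[
\sup_{x\in\Xc}\big|h(|x|^2)-\Phi(x)\big|\le Cn^{-3}.
\]
The constant $C$ depends only on $a$.
\end{Proposition}
\begin{proof}
We may assume $h(0)=0$. Put $r=1/n$. For a function $H(x)=\int e^{i\xi\cdot x}\sigma(d\xi)$, with $\sigma$ a complex measure, write $\|H\|_\Bc=\int(1+|\xi|)\,|\sigma|(d\xi)$. This norm is submultiplicative, since $1+|\xi+\xi'|\le(1+|\xi|)(1+|\xi'|)$.

\emph{Step 1: a projection.} For $j\ge0$, let $\Xc_j\subset\Xc$ be an $r2^{-j}$-net with at most $\exp(an2^j)$ points. Let $m=\lceil16an\rceil$, and let $A$ be an $m\times d$ matrix with independent centered Gaussian entries of variance $1/m$. For fixed $v\neq0$ and $t>0$, the standard chi-square bounds give
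\[
\mathbb P\big(|Av|>(1+t)|v|\big)\le e^{-mt^2/2},\qquad \mathbb P\big(|Av|<|v|/2\big)\le e^{-m/4}.
\]
Consider the following three properties:
\begin{itemize}
\item $|A(x-x')|\ge|x-x'|/2$ for all $x,x'\in\Xc_0$;
\item $|A(x-x')|\le(1+2^{j/2})|x-x'|$ for all $j\ge0$, $x\in\Xc_j$ and $x'\in\Xc_{j+1}$;
\item the Frobenius norm of $A$ is at most $2\sqrt d$.
\end{itemize}
By union bounds and Markov's inequality, they fail with probabilities at most $e^{-2}$, $\sum_je^{-5\cdot2^j}$ and $1/4$. These sum to less than one, so we can fix $A$ with all three properties. For $x\in\Xc$, let $x^{(j)}$ be a nearest point of $\Xc_j$. Then
\begin{equation}\label{eq:chain}
|A(x-x^{(0)})|\le\sum_{j\ge0}|A(x^{(j+1)}-x^{(j)})|\le\sum_{j\ge0}4r2^{-j/2}\le14r .
\end{equation}

\emph{Step 2: a partition of unity.} Write $\Xc_0=\{x_1,x_2,\ldots\}$ and define the disjoint sets
\[
C_i=B(Ax_i,15r)\setminus\bigcup_{k<i}B(Ax_k,15r)\subset\R^m .
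\]
Let $v_m$ be the volume of $B(0,r)\subset\R^m$, and let $\beta(y)=(m+1)v_m^{-1}(1-|y|/r)_+$, which is a probability density. Set $\chi_i(x)=(\one_{C_i}*\beta)(Ax)\ge0$.

Let $x\in\Xc$. By \eqref{eq:chain}, the $C_i$ cover $B(Ax,r)$, so $\sum_i\chi_i(x)=1$. If $\chi_i(x)>0$, then $|A(x-x_i)|\le16r$, hence $|A(x^{(0)}-x_i)|\le30r$, and therefore
\begin{equation}\label{eq:local}
|x-x_i|\le61r .
\end{equation}
By the Cauchy--Schwarz inequality and Plancherel's identity in $\R^m$,
\[
\|\chi_i\|_\Bc\le\|\one_{C_i}\|_{L^2}\big(\|\beta\|_{L^2}+2\sqrt d\,\|\nabla\beta\|_{L^2}\big)\le15^{m/2}(m+1)(1+2n\sqrt d)\le e^{Cn}.
\]

\emph{Step 3: local approximation.} Set $R=(61r)^2$ and
\[
u_i(x)=2x_i\cdot x-|x_i|^2,\qquad z_i(x)=\exp(-|x-x_i|^2/R).
\]
Then $|x|^2=u_i(x)-R\log z_i(x)$, and $|u_i|\le3$ on $\Xc$. For an integer $l$ with $|l|\le4n^3$, the function $z\mapsto h(ln^{-3}-R\log z)$ is $eR$-Lipschitz on $[1/e,1]$. By Jackson's theorem \cite{DL}, it is within $CR/n\le Cn^{-3}$ of a polynomial $P_l$ of degree at most $n$ on this interval. In particular, $P_l$ is bounded there by an absolute constant. Its Chebyshev expansion on $[1/e,1]$ then shows that the absolute values of its monomial coefficients sum to at most $e^{Cn}$.

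Fix a smooth $\Lambda\ge0$, supported in $[-1,1]$, with $\sum_{l\in\mathbb Z}\Lambda(\cdot-l)=1$, and define
\[
H(x)=\sum_i\sum_{|l|\le4n^3}\chi_i(x)\,\Lambda(n^3u_i(x)-l)\,P_l(z_i(x)).
\]
On $\Xc$, the weights $\chi_i\,\Lambda(n^3u_i-l)$ are nonnegative and sum to one. Where a weight is positive, we have $|u_i-ln^{-3}|\le n^{-3}$, and $z_i\in[1/e,1]$ by \eqref{eq:local}. Hence
\[
\big|H(x)-h(|x|^2)\big|\le Cn^{-3},\qquad x\in\Xc .
\]
Fourier inversion in one variable gives $\|\Lambda(n^3u_i-l)\|_\Bc\le Cn^3$. The function $z_i^k$ is a translate of the characteristic function of a Gaussian vector with covariance $(2k/R)I_d$, so $\|z_i^k\|_\Bc\le1+\sqrt{2kd/R}$. There are at most $9n^3e^{an}$ pairs $(i,l)$. We conclude that $B:=\|H\|_\Bc\le e^{Cn}$.

\emph{Step 4: sampling.} Put $\tau=n^{-3}$. If $B\le\tau$, take $\Phi=0$. Otherwise, since $H$ is real, there is a random pair $(\xi,b)$ such that
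\[
H(x)=\E\Big[\frac{B\cos(\xi\cdot x+b)}{1+|\xi|}\Big].
\]
The function inside the expectation is bounded by $B$ and is $B$-Lipschitz. Apply Hoeffding's inequality on a $\tau/B$-net of the unit ball with at most $(3B/\tau)^d$ points. It gives an average of $O(d(B/\tau)^2\log(3B/\tau))$ such functions which is within $3\tau$ of $H$ on the ball. Each of them is a $B$-Lipschitz function of one linear form with values in $[-1,1]$. By piecewise linear interpolation, it is within $\tau$ of a combination of $O(B/\tau)$ ReLU neurons. The total width is at most $e^{Cn}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
After rescaling, $h$ is $1$-Lipschitz. For $K\ge2$, we define a vector $x(\mu)$ which is affine in the $K$ features and lies in the unit ball of a subspace of $L^2(0,1)$ of dimension at most $K+1$.

For the quantile network, take $x(\mu)=Q_\mu^K-\iota$. By \eqref{eq:step}, it is within $K^{-1/2}$ of $Q_\mu-\iota$.

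For the moment network, let $x(\mu)$ be the orthogonal projection of $F_\mu-\iota$ on the polynomials of degree less than $K$. It is affine in the moments, because $\int_0^1t^kF_\mu(t)\,dt=(1-\E_{X\sim\mu}[X^{k+1}])/(k+1)$. Each indicator $\one_{[y,1]}$ is within $K^{-1/3}$ in $L^2$ of a $K^{2/3}$-Lipschitz function. By Jackson's theorem, it is therefore within $CK^{-1/3}$ of a polynomial of degree less than $K$. Since $F_\mu=\int\one_{[y,1]}\,\mu(dy)$, the vector $x(\mu)$ is within $CK^{-1/3}$ of $F_\mu-\iota$.

Take $K=n^9+1$. In both cases, \eqref{eq:three} gives $|D(\mu)-\|x(\mu)\|^2|\le Cn^{-3}$. For $0<t\le1$, the set $\Mc$ is covered by $\exp(C/t)$ balls of radius $t$ in $L^2(0,1)$ \cite[Theorem 2.7.5]{VW}. This bound passes to translates, orthogonal projections and subsets, and the centers can be moved into the set by doubling the radius. So Proposition \ref{prop:upper} applies to $\Xc=\{x(\mu):\mu\in\Pc\}$ with an absolute constant $a$. It remains to take $n=\lceil C\eps^{-1/3}\rceil$.
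\end{proof}

\subsection{The mixed network and the quantile of moments network}
We now compare the two combinations proposed in \cite{W}. With $X,X'$ independent of law $\mu$, let
\[
U(\mu)=\Big(\frac12\E[\max(X,X')^2]-\frac14\Big)_+=\Big(\int_0^1pQ_\mu(p)^2\,dp-\frac14\Big)_+ .
\]
By \eqref{eq:step}, a quantile of moments network with $K_M=2$ and one ReLU neuron approximates $U$ with uniform error at most $1/(K_Q+1)$.

\begin{Theorem}\label{th:mixed}
There are absolute constants $c,C>0$ such that the following holds for all $\eps\in(0,1)$ and $K_M\ge1$.
\begin{enumerate}
\item[(i)] If $K_M^{-4}\eps^{-1/3}\ge C$, there is a training measure $\nu$, depending on $\eps$ and $K_M$ and carried by laws with a density, with this property: every shallow mixed network with $K_M$ moments and any number of quantiles which approximates $U$ within $\eps$ in $L^2(\nu)$ has width at least $\exp(cK_M^{-4}\eps^{-1/3})$.
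\item[(ii)] A shallow ReLU network of width at most $\exp(C\eps^{-1/3})$, using quantiles only, approximates $U$ with uniform error at most $\eps$.
\end{enumerate}
\end{Theorem}
\begin{proof}
For (ii), apply Proposition \ref{prop:upper} to the vectors $Q_\mu^K$ in $L^2(p\,dp)$, with $K=n^3$ and $h(t)=(t-1/4)_+$, and use \eqref{eq:step}. The covering assumption holds because this norm is smaller than $\|\cdot\|$.

For (i), we place several rotated copies of $a_{\theta,\omega}$ so that the first $K_M$ moments do not depend on $\theta$. The positions are a classical real solution of the Prouhet--Tarry--Escott problem of equal power sums.

\emph{Step 1: the positions.} Let $k=K_M+3$, and let $\zeta_0,\ldots,\zeta_{k-1}$ be the zeros of the Chebyshev polynomial $T_k$. The zeros of $T_{k^2}=T_k\circ T_k$ split into $k$ groups of size $k$, the roots of the polynomials $T_k-\zeta_l$. These polynomials differ only by their constant terms. By Newton's identities, the groups have the same power sums of degree less than $k$. Let $x_{l,1},\ldots,x_{l,k}$ be the image of group $l$ under $t\mapsto1/8+t/16$. For every polynomial $P$ of degree less than $k$,
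\begin{equation}\label{eq:pte}
\sum_{s=1}^kP(x_{l,s})\quad\text{does not depend on } l .
\end{equation}
Two zeros of $T_{k^2}$ are at distance at least $2\sin(\pi/k^2)\sin(\pi/(2k^2))\ge4k^{-4}$. With $w=k^{-4}/8$, the intervals $(x_{l,s},x_{l,s}+2w)$ are thus disjoint, and they lie in $(0,1/4)$. Number the groups and their points so that $x_{0,1}$ is the leftmost point, and put $y=x_{0,1}+w$.

\emph{Step 2: cancellation.} Let $a_l$ be the function $a_{\theta,\omega}$ with every $\theta_b$ replaced by $\theta_b+2\pi l/k$, and set
\[
f(x)=x+\sum_{l=0}^{k-1}\sum_{s=1}^kw\,a_l\Big(\frac{x-x_{l,s}}w\Big).
\]
This is an increasing diffeomorphism of $[0,1/4]$, equal to the identity on $[y,y+w]$. We claim that for every polynomial $P$ in two variables of total degree less than $k$,
\begin{equation}\label{eq:cancel}
\int_0^{1/4}P(x,f(x))\,dx\quad\text{does not depend on }\theta .
\end{equation}
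It suffices to treat $x^i(f(x)-x)^j$ with $j\ge1$ and $i+j<k$. Its integral is
\[
w^{j+1}\int_0^1\sum_{l=0}^{k-1}\Big[\sum_{s=1}^k(x_{l,s}+wt)^i\Big]a_l(t)^j\,dt .
\]
By \eqref{eq:pte}, the bracket does not depend on $l$. For fixed $t$ and $\omega$, $a_l(t)^j$ is a fixed trigonometric polynomial of degree less than $k$, evaluated at $\theta_b+2\pi l/k$ for a single index $b$. The sum over $l$ removes all its nonconstant harmonics. This proves \eqref{eq:cancel}.

\emph{Step 3: the laws.} Let $\mu_{\theta,\omega}$ be the sum of three measures: the image under $f$ of Lebesgue measure on $[0,1/4]$, a mass $1/4$ spread uniformly on $[y,y+w]$, and a mass $1/2$ spread uniformly on $[z,z+1/10]$. Here $z=z(\omega)\in[1/4,9/10]$ is chosen below. The quantile function $Q$ of this law is
\[
Q(p)=\begin{cases}
f(p),&0<p\le y,\\
y+w(p-y)/(w+1/4),&y<p\le y+w+1/4,\\
f(p-1/4),&y+w+1/4<p\le1/2,\\
z+(2p-1)/10,&1/2<p<1 .
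\end{cases}
\]
Up to an additive constant independent of $(\theta,\omega)$, the integral $\int_0^{1/2}pQ(p)^2\,dp$ equals
\[
\int_0^{1/4}\Big(x+\frac14\Big)f(x)^2\,dx-\frac14\int_0^yf(x)^2\,dx .
\]
The first term does not depend on $\theta$, by \eqref{eq:cancel} and $k\ge4$. Only one copy of the perturbation lies in $[0,y]$, so \eqref{eq:a} gives $\int_0^yf^2=y^3/3+2\eta^2w^3n^{-3}(n+S)$. Therefore
\[
\int_0^{1/2}pQ(p)^2\,dp=v(\omega)+\delta S,\qquad\delta=-\frac{\eta^2w^3}{2n^3},
\]
for a continuous function $v$. Since $Q\le1/4$ on $(0,1/2]$, averaging in $\theta$ shows that $0\le v\le1/128$.

The remaining integral $\int_{1/2}^1pQ^2$ is a continuous increasing function of $z$. It is less than $0.05$ at $z=1/4$ and greater than $0.3$ at $z=9/10$. We choose $z(\omega)$ so that it equals $1/4-v(\omega)$. Then $z$ is continuous and
\[
U(\mu_{\theta,\omega})=(\delta S)_+ .
\]

By \eqref{eq:cancel}, the first $K_M$ moments of $\mu_{\theta,\omega}$ depend only on $\omega$. Each quantile is a linear combination of the $\cos\theta_b$ and $\sin\theta_b$ with constant coefficients, plus a function of $\omega$. So every mixed neuron has the form \eqref{eq:sym}. We apply Lemma \ref{lem:kink} with $h(t)=t_+$ and $t_0=0$, taking for $\nu$ the image of $\pi_n$, where $n$ is the largest integer with $\eps\le c_0|\delta|$. This $n$ is of order $K_M^{-4}\eps^{-1/3}$, and it exceeds $n_0$ if $C$ is large enough.
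\end{proof}

\section{The deeper networks}\label{sec:deep}
A network of any depth whose first layer has $m$ neurons is a function of $m$ affine forms in its features. We show that depth removes the exponential gap for $V$, but leaves a polynomial one. The rate $m^{-3/2}$ that appears is familiar from the theory of widths of Sobolev classes \cite{Pin}. We give a direct proof, using the matrices of DeVore \cite{DeV} for the upper bound.

\begin{Theorem}\label{th:deep}
Let $V$ be given by \eqref{eq:V}, and let $\eps\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\ell_1,\ldots,\ell_m$, $m\ge1$, is a pure family and $\sup_\Pc|V-\Phi(\ell_1,\ldots,\ell_m)|\le\eps$ for some function $\Phi:\R^m\to\R$, then $m\ge c\eps^{-2/3}$, where $c>0$ depends only on $t_0$.
\item[(ii)] With sufficiently many quantiles, or sufficiently many moments, $V$ is approximated with uniform error at most $\eps$ by a ReLU network with two hidden layers of widths $O(\eps^{-3/2})$ and $1$. It is also approximated to this accuracy with three hidden layers of widths $O(\eps^{-2/3})$, $O(\eps^{-3/2})$ and $1$.
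\end{enumerate}
\end{Theorem}
\begin{proof}
(i) Put $\tau=3^{-1/2}-\sqrt{t_0}$. For $g\in\Mc$, let $\mu_g$ be the law with quantile function $\tau g$ if the forms are $Q$-linear, and the law with distribution function $\tau g$ on $(0,1)$ if they are $\mu$-linear. Since $\|\tau g-\iota\|\ge\sqrt{t_0}$, we have $V(\mu_g)=\|\tau g-\iota\|^2-t_0$. The vector $(\ell_j(\mu_g))_j$ is affine in $g$. Let $L$ be its linear part, defined on the span of $\Mc$.

Suppose that $g_+,g_-\in\Mc$ satisfy $Lg_+=Lg_-$. For every $g\in\Mc$, the laws associated with $(g_++g)/2$ and $(g_-+g)/2$ give the same input to $\Phi$, so their values of $V$ differ by at most $2\eps$. This difference is $\frac{\tau^2}2\langle g_+-g_-,g\rangle$ plus a term independent of $g$. Comparing with $g=0$, we get
\begin{equation}\label{eq:polar}
\tau^2|\langle g_+-g_-,g\rangle|\le8\eps .
\end{equation}

Divide $(0,1)$ into $n=2m$ equal cells. Let $e_b$ be equal to $1$ on the left half of cell $b$, to $-1$ on its right half, and to $0$ elsewhere. The space $\{y\in\R^n:L(\sum_by_be_b)=0\}$ has dimension at least $n/2$. Its orthogonal projection matrix therefore has a diagonal entry at least $1/2$. The corresponding column $y$ lies in this space, has a coordinate $y_{b_0}\ge1/2$, and satisfies $\sum_b|y_b|\le\sqrt n$.

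Each $\pm e_b$ is a difference of two nondecreasing functions with values in $[0,2]$. Hence $(2\sqrt n)^{-1}\sum_by_be_b=g_+-g_-$ with $g_\pm\in\Mc$. Take for $g$ the indicator of the points to the right of the middle of cell $b_0$. Then $|\langle g_+-g_-,g\rangle|=y_{b_0}/(4n^{3/2})$, and \eqref{eq:polar} gives $\eps\ge\tau^2n^{-3/2}/64$.

(ii) Let $u=f-\iota$ with $f\in\Mc$, and let $c_j\in\R^{2^j}$ be the vector of its orthonormal Haar coefficients at level $j\ge0$. Each coefficient is at most $2^{-j/2-1}$ times the variation of $u$ on its dyadic interval, in absolute value. As $u$ has total variation at most $2$, the $\ell^1$ norm of $c_j$ is at most $2^{-j/2}$.

Let $n=4^J$ with $J\ge1$. For $0\le i<J$, choose a prime $p$ with $2^{J-i/2}\le p\le2^{J-i/2+1}$. Since $p^6\ge2^{2J+i}$, we can choose $2^{2J+i}$ distinct polynomials of degree at most $5$ over $\mathbb F_p$. Let $A_i$ be the matrix with $p^2$ rows whose columns are the indicators of their graphs, divided by $\sqrt p$. The columns are unit vectors, and their pairwise inner products lie in $[0,5/p]$. Thus
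\[
\big||A_ic_{2J+i}|^2-|c_{2J+i}|^2\big|\le\frac5p\,2^{-2J-i}\le5\cdot2^{-3J-i/2}.
\]
Moreover $\sum_{j\ge3J}|c_j|^2\le2\cdot2^{-3J}$. It follows that
\[
q(u)=\langle u,1\rangle^2+\sum_{j<2J}|c_j|^2+\sum_{i<J}|A_ic_{2J+i}|^2
\]
is within $20n^{-3/2}$ of $\|u\|^2$. It is a sum of at most $n+\sum_i4n2^{-i}\le9n$ squares of continuous linear forms on $L^2(0,1)$.

Choose $n$ of order $\eps^{-2/3}$ with $20n^{-3/2}\le\eps/3$. The vector $x(\mu)$ from the proof of Theorem \ref{th:upper} tends to $Q_\mu-\iota$, or to $F_\mu-\iota$, uniformly in $\mu$ as $K\to\infty$. For large $K$ we therefore have $|q(x(\mu))-D(\mu)|\le2\eps/3$ for all $\mu$. The forms whose squares make up $q(x(\mu))$ are affine in the features, and they are bounded by $1$ because $D\le1/3$.

Each square is approximated within $\eps/(27n)$ by piecewise linear interpolation with $O(\sqrt{n/\eps})$ ReLU neurons. This gives a layer of width $O(\eps^{-3/2})$, after which one neuron applies $t\mapsto(t-t_0)_+$. For the version with three hidden layers, we first compute each of the forms $\ell$ as $(\ell+1)_+-1$.
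\end{proof}

\section{Conclusion}
Quantiles and moments are both universal features for distributions on $[0,1]$, but for a shallow network their combination can be exponentially more efficient than either. For the Wasserstein ball penalty \eqref{eq:V}, mixing reduces the width from $\exp(\Theta(\eps^{-1/3}))$ to one. For a fixed number of moments, quantiles of moments give a second reduction of the same size on the functional $U$.

These results concern approximation and not training. The experiments of \cite{W} use two or three hidden layers and another training measure, so our exponential bounds do not apply to them directly. Two questions remain open. Theorem \ref{th:mixed} gives no lower bound once $K_M$ exceeds a constant times $\eps^{-1/12}$, and we do not know the optimal width for $U$ in that range. We also do not know the optimal total size of a pure network with exactly two hidden layers for $V$, which by Theorem \ref{th:deep} lies between the orders $\eps^{-2/3}$ and $\eps^{-3/2}$.

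\end{document}
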